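\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{{\rm d}}
\newcommand{\Div}{{\rm div}_x}
\newcommand{\A}{{\tt A}}
\newcommand{\h}{{\tt h}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\iE}[1]{\big[\!\!\big[#1\big]\!\!\big]}
\newcommand{\ws}{\stackrel{*}{\rightharpoonup}}
\newcommand{\one}{{\bf 1}}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title[Measurable feedback and a single Brownian motion]
{Stochastic $p$-Laplace type equations with bounded measurable feedback: Regularization by a single Brownian motion and optimal control}
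\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60H15, 60H50, 35K92, 93E20}
\keywords{Nonlinear stochastic PDE, Regularization by noise, Path-wise uniqueness, L\'evy noise, Occupation measure, Optimal feedback control.}

\begin{document}

\begin{abstract}
We consider a stochastic equation of $p$-Laplace type, $p\ge 2$, on a bounded Lipschitz domain of any dimension. It has measurable coefficients, a Lipschitz convection term, multiplicative L\'evy noise, and a drift $b(t,x,u(t,x))$ which is only bounded and Borel. We assume that one spatially homogeneous Brownian mode has a $C^2_b$ coefficient bounded away from zero. For square integrable initial data (bounded, if $p=2$) we prove that there is a path-wise unique strong solution. Thus a single real Brownian motion restores well-posedness, although the drift is not in the range of the noise. The solution depends continuously on $b$ for the weak-$*$ topology. This yields an optimal control among all local Borel feedbacks with values in a compact interval. For Leray--Lions operators with $p>2$ which are merely monotone in the gradient and Lipschitz in the unknown, we obtain strong existence and uniqueness when the bounded drift is uniformly continuous in $u$, with an arbitrary modulus.
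\end{abstract}

\maketitle

\section{Introduction}
Fix $T>0$ and a bounded Lipschitz domain $D\subset\R^d$, $d\ge1$, and put $D_T=(0,T)\times D$. Let $(\Omega,\mathcal F,\PP,\{\mathcal F_t\})$ be a stochastic basis with the usual conditions. It carries a sequence $W=(\beta_n)_{n\ge1}$ of independent $\{\mathcal F_t\}$-Brownian motions and an $\{\mathcal F_t\}$-Poisson random measure $N$ on a mark space ${\tt E}$, with intensity $m(\dd z)\,\dd t$ and compensated version $\widetilde N$. The subject of this article is the closed-loop problem
\begin{equation}\label{eq:main}
\begin{aligned}
\dd u-\Div\big(\A(x,u,\nabla u)+\vec F(u)\big)\,\dd t&=b(t,x,u)\,\dd t+\sum_{n\ge1}\h_n(u)\,\dd\beta_n\\
&\qquad+\int_{\tt E}\eta(x,u;z)\,\widetilde N(\dd z,\dd t)\quad\text{in }\Omega\times D_T,\\
u=0\ \text{ on }\Omega\times(0,T)\times\partial D,&\qquad u(0,\cdot)=u_0 .
\end{aligned}
\end{equation}
Here $\A$ has $p$-growth, $\vec F$, $\h_n$ and $\eta$ are Lipschitz in $u$, and the feedback law $b:D_T\times\R\to\R$ is bounded and Borel. The hypotheses are listed in Section \ref{sec:frame}. The simplest example is
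\begin{equation}\label{eq:model}
\dd u-\Div\big(|\nabla u|^{p-2}\nabla u\big)\,\dd t=b(t,x,u)\,\dd t+\dd\beta,\qquad p\ge2,
\end{equation}
where $\beta$ is one real Brownian motion. Discontinuous laws $b$ occur as relay controls and as the co-albedo in energy balance climate models \cite{DD}. Without noise they can destroy uniqueness (Remark \ref{rem:sharp}).

If $b(t,x,u)$ is replaced by a prescribed predictable process $U$, then \eqref{eq:main} is the equation of Kavin and Majee \cite{KM}, who build on \cite{Majee,VZ1,VZ2}. They prove well-posedness for $p>2$, and construct an invariant measure and an optimal control in the weak probabilistic sense. Their uniqueness proof is an $L^1$ estimate. It allows a feedback $U=b(t,x,u)$ which is Lipschitz in $u$, and it makes no use of the regularizing effect of the noise. In the related work \cite{CDF}, optimal feedbacks for locally monotone equations are found in a class with a prescribed Lipschitz constant.

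For ordinary equations, Zvonkin \cite{Zv} and Veretennikov \cite{Ve} showed that non-degenerate noise gives strong well-posedness for every bounded Borel drift. Gy\"ongy and Pardoux \cite{GP} proved the same for the one-dimensional heat equation with space-time white noise. For irregular drifts in Hilbert spaces see \cite{DFPR} and the recent papers \cite{ABOS,ABGS}. These results concern semilinear equations with infinite dimensional noise. Regularization by a path that is constant in space has been studied for the heat equation in \cite{CH}, and for the $p$-Laplace system by Bechtold and Wichmann \cite{BW}. The latter paper is the closest to ours. It constructs solutions for singular potentials shifted along a sufficiently irregular path, and proves uniqueness when the potential is monotone.

We know of no earlier uniqueness theorem for \eqref{eq:model} with a general bounded Borel $b$, even for $p=2$. There are two obstacles. The drift depends on $x$ and the noise does not, so no change of measure removes the drift. Moreover, for $p>2$ the operator is nonlinear and degenerate, so there is no heat kernel or linear Kolmogorov equation to work with.

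\subsection{Aim and outline of the paper}
We assume that the first coefficient $\sigma:=\h_1$ is bounded and bounded away from zero, and we prove the following.
\begin{itemize}
\item[i)] Let $\A=\A(x,\nabla u)$ have the structure of the $p$-Laplacian, $p\ge2$, with measurable dependence on $x$, and let $\sigma\in C^2_b$. Let $u_0$ be square integrable, and bounded if $p=2$. Then \eqref{eq:main} has a path-wise unique strong solution for every bounded Borel $b$, and weak-$*$ convergence of $b$ implies strong convergence of $u$.
\item[ii)] In the same setting, the tracking cost of \cite{KM} has a minimizer among all Borel laws $b$ with values in a compact interval.
\item[iii)] For the whole class of operators of \cite{KM}, strong existence and uniqueness hold if $b$ is bounded and uniformly continuous in $u$.
\end{itemize}

We do not try to remove the drift. We shift $\beta_1$ by $\pm\int_0^t\theta\,\dd s$, where $\theta>0$ is small in $L^2(0,T)$, and call the resulting solutions $v^\pm$. If every solution $u$ satisfies $v^-\le u\le v^+$, then uniqueness follows, because the laws of $v^+$ and $v^-$ are close by the Cameron--Martin theorem. So we need only a comparison principle for a \emph{strict} inequality between the drifts. For uniformly continuous $b$ it follows from the $L^1$ estimate.

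For Borel $b$ we have to show that $b(u)-b(v)$ is small on average over the set where $u-v$ is positive and of a small size $\delta$. This set is random and may be tiny, so a Krylov estimate for $u$ alone does not suffice. We encode the set in a random weight $\rho$. The dissipation in the equation for $u-v$ forces $\rho$ to vary slowly on a time scale somewhat longer than $\delta^2$. On that scale the noise moves $u$ by much more than $\delta$. The resulting estimate for weighted occupation measures, Proposition \ref{prop:avg}, is the core of the paper. Its proof uses energy estimates only, and no regularity theory.

Several ingredients are borrowed. Comparison is combined with Girsanov's theorem in \cite{GP}, and couplings with a small change of measure give weak uniqueness in \cite{BM}. Order preservation and one positive noise direction give ergodicity in \cite{BS}. Deducing regularity of a law from a short-time Gaussian approximation is the method of \cite{FP,DR}. The time regularity of $\rho$ comes from Kruzhkov's interpolation argument \cite{Kr}.

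Section \ref{sec:frame} contains the assumptions and the main results. Well-posedness is proved in Section \ref{sec:wp}, and the optimal feedback is constructed in Section \ref{sec:control}.

\section{Technical framework and statement of the main results}\label{sec:frame}
The spaces $L^q$ and $W_0^{1,p}$ are taken over $D$ unless another set is indicated, and $p'=p/(p-1)$. Positive constants $c,C$ may change from line to line. We write
\[
\iE{f}:=\E\int_0^T\!\!\int_D f\,\dd x\,\dd t ,
\]
and $b(u)$ stands for $b(t,x,u(t,x))$. Left limits in integrands are not displayed.

\subsection{Technical assumptions}
\begin{itemize}
\item[{\bf A.1}] $p\ge2$ and $u_0\in\mathbb X$, where $\mathbb X=L^2$ if $p>2$ and $\mathbb X=L^\infty$ if $p=2$.
\item[{\bf A.2}] ($p$-Laplace structure) $\A=\A(x,\xi)$ is measurable in $x$, $\A(x,0)=0$, and there are $c_0,C_0>0$ with
\begin{align*}
\big(\A(x,\xi)-\A(x,\xi')\big)\cdot(\xi-\xi')&\ge c_0(|\xi|+|\xi'|)^{p-2}|\xi-\xi'|^2,\\
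|\A(x,\xi)-\A(x,\xi')|&\le C_0(|\xi|+|\xi'|)^{p-2}|\xi-\xi'| .
\end{align*}
\item[{\bf A.3}] $\vec F:\R\to\R^d$ is Lipschitz and $\vec F(0)=0$.
\item[{\bf A.4}] The map $\h=(\h_n)_{n\ge1}:\R\to\ell^2$ is Lipschitz.
\item[{\bf A.5}] ${\tt E}={\tt O}\times(\R\setminus\{0\})$, with ${\tt O}$ a Borel subset of a Euclidean space, and $m$ is the product of a Radon measure and a L\'evy measure. For some $\lambda^*\in[0,1)$ and $\gamma\in L^2({\tt E},m)$ with $0\le\gamma\le1$, the Borel function $\eta$ satisfies
\begin{gather*}
|\eta(x,r;z)|\le C\gamma(z)(1+|r|),\\
|\eta(x,r;z)-\eta(x',r';z)|\le\gamma(z)\big(\lambda^*|r-r'|+C|x-x'|\big).
\end{gather*}
\item[{\bf A.6}] $\sigma:=\h_1$ is bounded and $\sigma\ge\sigma_0>0$.
\item[{\bf A.7}] $\sigma\in C^2(\R)$ and $\sigma''$ is bounded.
\end{itemize}
The choice $\eta=0$ and $\h_n=0$ for $n\ge2$ is allowed. In Theorem \ref{thm:cont} we replace A.2 by the hypothesis of \cite{KM}, which is weaker when $p>2$.
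\begin{itemize}
\item[{\bf A.2$'$}] $p>2$, and $\A(x,r,\xi)$ is a Carath\'eodory function, monotone in $\xi$. For some $K_1\in L^1$ and $K_2,K_3\in L^{p'}$,
\begin{gather*}
\A(x,r,\xi)\cdot\xi\ge c|\xi|^p-K_1(x),\qquad |\A(x,r,\xi)|\le C(|\xi|^{p-1}+|r|^{p-1})+K_2(x),\\
|\A(x,r,\xi)-\A(x,r',\xi)|\le\big(C|\xi|^{p-1}+K_3(x)\big)|r-r'| .
\end{gather*}
\end{itemize}

\subsection{Notion of solutions and main theorems}
\begin{defi}
Let $U\in L^2(\Omega\times D_T)$ be predictable. A \emph{solution with control $U$} is an adapted c\`adl\`ag $L^2$-valued process $u$, with paths in $L^p(0,T;W_0^{1,p})$, which satisfies the integral form of \eqref{eq:main} in $W^{-1,p'}$ with $U$ in place of $b(u)$. It is a \emph{solution of \eqref{eq:main}} if $U=b(u)$ a.e. It is \emph{strong} if it is adapted to the augmented filtration generated by $W$ and $N$.
\end{defi}

It\^o's formula for the squared norm \cite{GK} and a stopping argument show that every solution satisfies
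\begin{equation}\label{eq:energy}
\E\sup_{t\le T}\|u(t)\|_{L^2}^2+\iE{|\nabla u|^p}\le C\big(1+\|u_0\|_{L^2}^2+\iE{U^2}\big).
\end{equation}
We take the following result from the literature.

\begin{thm}[Prescribed control]\label{thm:known}
Assume A.1, A.3--A.5, and either A.2 or A.2\/$'$. On every stochastic basis, and for every predictable $U\in L^2(\Omega\times D_T)$, there is a unique solution with control $U$.
\end{thm}

For $p>2$ this is \cite[Theorem 2.3]{KM}; the version that is c\`adl\`ag in $L^2$ is provided by \cite{GK}. Under A.2, if $p=2$ or $\vec F=0$, it belongs to the theory of monotone equations \cite{Gy,BLZ}, which also allows random initial data with finite moments.

Let $\mathcal B_K$ be the set of Borel functions $b:D_T\times\R\to[-K,K]$. The symbol $\ws$ denotes weak-$*$ convergence in $L^\infty(D_T\times\R)$.

\begin{thm}[Measurable feedback]\label{thm:main}
Assume A.1--A.7 and let $b\in\mathcal B_K$. On every stochastic basis, \eqref{eq:main} has exactly one solution $u^{b,u_0}$. This solution is strong.
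\end{thm}

\begin{thm}[Stability]\label{thm:stab}
Assume A.1--A.7, and let $b\in\mathcal B_K$ and $t\in(0,T]$.
\begin{itemize}
\item[(i)] If $b_n\in\mathcal B_K$ and $b_n\ws b$, then $\E\|u^{b_n,u_0}(t)-u^{b,u_0}(t)\|_{L^2}^2\to0$.
\item[(ii)] If $(u_0^n)$ is bounded in $\mathbb X$ and $u_0^n\to u_0$ in $L^1$, then $\E\|u^{b,u^n_0}(t)-u^{b,u_0}(t)\|_{L^2}^2\to0$.
\end{itemize}
\end{thm}

\begin{thm}[General operators]\label{thm:cont}
Assume A.1, A.2\/$'$ and A.3--A.6. Let $b\in\mathcal B_K$ be uniformly continuous in its last variable, uniformly in $(t,x)$. On every stochastic basis, \eqref{eq:main} has exactly one solution, and it is strong.
\end{thm}

\begin{rem}\label{rem:sharp}
The noise is needed. The problem $\partial_tu-\Delta_pu=\one_{\{u>0\}}$, $u_0=0$, has the solution $0$. The solution of $\partial_tu-\Delta_pu=1$, $u_0=0$, solves it too. Indeed, for every $0\le\chi\in C_c^\infty(D)$ it dominates the subsolution $ct\chi(x)$ when $c$ is small, and hence it is positive a.e.
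\end{rem}

\begin{rem}
We do not know whether Theorem \ref{thm:main} holds under A.2$'$. The range $p<2$ is not treated.
\end{rem}

\subsection{Optimal feedback control}
Let $\mathbb U\subset\R$ be a compact interval, ${\tt u}_{\rm det}\in L^2(D_T)$, and let $\mathcal G:L^2\to\R$ be Lipschitz. For a Borel law $b:D_T\times\R\to\mathbb U$, put $u=u^{b,u_0}$ and
\[
\mathcal J(b)=\E\Big[\int_0^T\big(\|u(t)-{\tt u}_{\rm det}(t)\|_{L^2}^2+\|b(t,\cdot,u(t))\|_{L^2}^2\big)\,\dd t+\mathcal G(u(T))\Big].
\]

\begin{thm}[Optimal feedback]\label{thm:control}
Under A.1--A.7, $\mathcal J$ attains its minimum over all Borel laws $b:D_T\times\R\to\mathbb U$. The minimum equals the infimum over those laws which are Lipschitz in the last variable.
\end{thm}

The optimal pair lives on the given basis and is a function of the noise. The competitors are local: the control at $(t,x)$ sees only $u(t,x)$. We do not claim optimality among all predictable controls.

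\section{Well-posedness of solution}\label{sec:wp}
Let $\mathcal U_K$ be the class of all solutions, on any basis, with $\|u_0\|_{\mathbb X}\le K$ and a control satisfying $|U|\le K$. Lemmas \ref{lem:ito}, \ref{lem:L1} and \ref{lem:lip} need only the hypotheses of Theorem \ref{thm:known}. Elsewhere A.1--A.7 are in force, unless we say otherwise.

\subsection{It\^o calculus and a-priori estimates}
An \emph{It\^o field} on a time interval $I$ is an adapted c\`adl\`ag $L^2$-valued process $Y$, with $\E\sup_I\|Y\|_{L^2}^2<\infty$ and $\nabla Y\in L^p(\Omega\times I\times D)$, such that
\[
\dd Y=(\Div J_Y+f_Y)\,\dd t+G_Y\cdot\dd W+\int_{\tt E}H_Y\,\widetilde N(\dd z,\dd t)\qquad\text{in }\mathcal D'(D).
\]
The coefficients are predictable. On $\Omega\times I\times D$, the flux $J_Y$ is in $L^{p'}$, the source $f_Y$ is in $L^1$, and $G_Y$, $H_Y$ are square integrable with values in $\ell^2$ and $L^2(m)$. The splitting of the drift into flux and source is part of the data. Processes that do not depend on $x$ are included, with zero flux. We say that $Y$ has zero boundary values if $Y\in L^p(\Omega\times I;W_0^{1,p})$, and we put ${\sf d}(x)={\rm dist}(x,\partial D)$.

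\begin{lem}\label{lem:ito}
{\rm (a)} Let $Y=(Y^1,\dots,Y^k)$ be It\^o fields, and let $\Psi\in C^2(\R^k)$ have bounded first and second derivatives. Then $Z=\Psi(Y)$ is an It\^o field. With summation over $i,j$,
\begin{gather*}
J_Z=\partial_i\Psi\,J_{Y^i},\qquad G_Z=\partial_i\Psi\,G_{Y^i},\qquad H_Z=\Psi(Y+H_Y)-\Psi(Y),\\
f_Z=\partial_i\Psi\,f_{Y^i}+\partial_{ij}\Psi\,\big(\tfrac12G_{Y^i}\cdot G_{Y^j}-J_{Y^i}\cdot\nabla Y^j\big)+\int_{\tt E}(H_Z-\partial_i\Psi\,H_{Y^i})\,\dd m .
\end{gather*}
{\rm (b)} If $J_Z/{\sf d}$ is integrable, the equation for $Z$ may be tested with every function in $C^1(\overline D)$. This is so if $|J_Z|\le|Y^0||J^0|$, where $Y^0$ has zero boundary values and $J^0\in L^{p'}$.

\noindent{\rm (c)} Let $k=1$, $\Psi'(0)=0$, $f_Y\in L^2$, and let $Y$ have zero boundary values. Then the resulting formula for $\int_D\Psi(Y)\,\dd x$ holds whenever $\Psi\in C^2(\R)$ and $\Psi''$ is bounded.
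\end{lem}

\begin{proof}
Mollify $Y$ in $x$. At each point of a compact subset of $D$ the mollified field is a semimartingale. Apply the It\^o--L\'evy formula, multiply by a test function and integrate by parts. As the mollification is removed, the derivatives of $\Psi$ converge boundedly in measure, and the products $J\cdot\nabla Y$ converge in $L^1$. The jump remainder is dominated by a constant times the square of the mollified $H_Y$. So each term converges, which proves (a).

For (b), insert cut-off functions $\chi_n\to1$ with $|\nabla\chi_n|\le C{\sf d}^{-1}\one_{\{{\sf d}<1/n\}}$. The sufficient condition follows from Hardy's inequality. The same two steps give (c), because $\Psi'$ is Lipschitz and its composition with the mollified field converges locally in $L^p\subset L^2$.
\end{proof}

In particular, if $\rho$, $Z$, $H_\rho$ and $H_Z$ are bounded, then $\rho Z$ has flux $\rho J_Z+ZJ_\rho$ and source
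\begin{equation}\label{eq:product}
f_{\rho Z}=\rho f_Z+Zf_\rho-J_Z\cdot\nabla\rho-J_\rho\cdot\nabla Z+G_\rho\cdot G_Z+\int_{\tt E}H_\rho H_Z\,\dd m .
\end{equation}

Let $u,v$ be solutions with controls $U,\widetilde U$. For $w=u-v$ we always take
\begin{equation}\label{eq:w}
\begin{gathered}
J_w=\A(x,u,\nabla u)-\A(x,v,\nabla v)+\vec F(u)-\vec F(v),\qquad f_w=U-\widetilde U,\\
|G_w|\le C|w|,\qquad |H_w|\le\lambda^*\gamma|w| .
\end{gathered}
\end{equation}
For $s\in[0,1]$, the number $w+sH_w$ lies between $(1-\lambda^*)w$ and $2w$. The next lemma is the one-sided form of the $L^1$ estimate in \cite{KM}.

\begin{lem}\label{lem:L1}
For every $t\in[0,T]$,
\[
\E\|w^+(t)\|_{L^1}\le\|w^+(0)\|_{L^1}+\E\int_0^t\!\!\int_D\one_{\{w>0\}}(U-\widetilde U)\,\dd x\,\dd s .
\]
\end{lem}

\begin{proof}
Apply Lemma \ref{lem:ito} to $w$ with a function $\Psi$ such that $\Psi=0$ on $(-\infty,0]$, $\Psi'=1$ on $[\delta,\infty)$ and $0\le\Psi''\le2/\delta$. By the monotonicity and the Lipschitz bounds,
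\[
-\Psi''(w)J_w\cdot\nabla w\le C\one_{\{0<w<\delta\}}\big(|\nabla v|^{p-1}+|K_3|+1\big)|\nabla w| ,
\]
with $K_3=0$ under A.2. The integral of the right side tends to $0$ with $\delta$. The two It\^o corrections are at most $C\delta$, by \eqref{eq:w}. Let $\delta\to0$.
\end{proof}

\begin{lem}\label{lem:mom}
For $Q\ge2$ and $t_*\in(0,T)$ there is $C$ such that, for all $u\in\mathcal U_K$,
\[
\sup_{t_*\le t\le T}\E\|u(t)\|_{L^Q}^Q+\E\int_{t_*}^T\!\!\int_D|u|^{Q-2}|\nabla u|^p\,\dd x\,\dd t\le C .
\]
\end{lem}

\begin{proof}
For $R\ge1$ define $\Psi_R$ by $\Psi_R(0)=\Psi_R'(0)=0$ and $\Psi_R''(r)=(|r|\wedge R)^{Q-2}$. Uniformly in $R$,
\begin{equation}\label{eq:PsiR}
|r\Psi_R'(r)|\le r^2\Psi_R''(r)\le C\Psi_R(r),\qquad \Psi_R''(2r)\le C\Psi_R''(r).
\end{equation}
Since $p'\le2$, we have $(\A+\vec F(u))\cdot\nabla u\ge c|\nabla u|^p-C(1+u^2)$. So the source of $\Psi_R(u)$ is at most $-c\Psi_R''(u)|\nabla u|^p+C(1+\Psi_R(u))$. Apply Gronwall's lemma and let $R\to\infty$. This gives the asserted bound on $[s,T]$, with right side $C(1+\E\|u(s)\|_{L^Q}^Q)$. For $p=2$, take $s=0$.

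For $p>2$, Poincar\'e's inequality gives $\int_D|u|^{Q+p-2}\le C\int_D|u|^{Q-2}|\nabla u|^p$. Hence each subinterval of $[s,T]$ of length $l$ contains a time at which the moment of order $Q+p-2$ is at most $Cl^{-1}(1+\E\|u(s)\|_{L^Q}^Q)$. Start from $Q=2$, $s=0$, and iterate finitely many times within $[0,t_*]$.
\end{proof}

Given $u\in\mathcal U_K$, we write
\[
a:=|\nabla u|,\qquad V(\ell):=(a+\ell)^{p-2}\ell^2\quad(\ell\ge0).
\]
The quantity $V(\ell)$ is comparable to $a^{p-2}\ell^2+\ell^p$. By Young's inequality, for $\ell,\ell'\ge0$ and $\iota>0$,
\begin{equation}\label{eq:young}
(a+\ell)^{p-2}\ell\,\ell'\le\iota V(\ell)+C_\iota\big(a^{p-2}\ell'^{\,2}+\ell'^{\,p}\big).
\end{equation}

Next we switch off $\beta_1$ for a short time. Let $s\ge t_*$, $\tau\in(0,1]$ and $I=[s,(s+2\tau)\wedge T]$. Let $y$ solve, on $I$ and with zero boundary values, the monotone equation
\begin{equation}\label{eq:y}
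\dd y=\Div\A(x,\nabla y)\,\dd t+\sum_{n\ge2}\h_n(y)\,\dd\beta_n+\int_{\tt E}\eta(x,y;z)\,\widetilde N(\dd z,\dd t),\qquad y(s)=u(s).
\end{equation}
We construct $y$ in the filtration generated by $\mathcal F_s$ and the increments after time $s$ of $N$ and $(\beta_n)_{n\ge2}$. Then $\beta_1-\beta_1(s)$ on $I$ is independent of the $\sigma$-field generated by $\mathcal F_s$ and $y$.

\begin{lem}\label{lem:y}
Put $e=u-y$. For $Q\ge2$ there is $C$, independent of $u\in\mathcal U_K$, $s\ge t_*$ and $\tau$, such that
\[
\sup_{t\in I}\E\|e(t)\|_{L^Q}^Q+\E\int_I\int_D|e|^{Q-2}V(|\nabla e|)\,\dd x\,\dd t\le C\tau^{Q/2}.
\]
\end{lem}

\begin{proof}
Take $J_e=\A(x,\nabla u)-\A(x,\nabla y)+\vec F(u)$ and $f_e=U$. Then
\[
J_e\cdot\nabla e\ge cV(|\nabla e|)-C(1+|u|)^2,\qquad |G_e|\le C(1+|e|),\qquad |H_e|\le\gamma|e| .
\]
By \eqref{eq:PsiR}, the source of $\Psi_R(e)$ is at most
\[
-c\Psi_R''(e)V(|\nabla e|)+C\Psi_R(e)+C\Psi_R''(e)(1+|u|)^2 .
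\]
Distinguishing whether $|e|\ge\sqrt\tau(1+|u|)$ or not, we bound the last term by $C\tau^{-1}\Psi_R(e)+C\tau^{Q/2-1}(1+|u|)^Q$. Since $e(s)=0$ and $|I|\le2\tau$, Gronwall's lemma and Lemma \ref{lem:mom} give the claim as $R\to\infty$.
\end{proof}

\subsection{Weighted occupation measures}
Fix $K$, $L\ge1$ and $t_0\in(0,T)$.

\begin{defi}\label{def:weight}
Let $u\in\mathcal U_K$, $\eps\in(0,1]$ and $\mm\ge1$. An It\^o field $\rho\ge0$ on $[0,T]$ is a \emph{weight for $u$ of scale $\eps$ and mass $\mm$} if the following hold.
\begin{itemize}
\item[(W1)] $\rho=0$ on $[0,t_0]$, $\rho\le\eps^{-L}$, $\rho$ has zero boundary values, and $J_\rho/{\sf d}$ is integrable.
\item[(W2)] $|G_\rho|\le L\rho$ and $|H_\rho|\le L\gamma\rho$.
\item[(W3)] There are fields $\alpha,\bar\alpha\ge0$ with $|\nabla\rho|\le\rho\alpha$, $|J_\rho|\le L\rho(a^{p-2}\alpha+\bar\alpha)$ and
\[
\iE{\rho+\eps|f_\rho|+\eps\rho a^{p-2}\alpha^2+\eps^{p-1}\rho\alpha^p+\eps^{p'-1}\rho\bar\alpha^{p'}}\le\mm .
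\]
\end{itemize}
\end{defi}

A weight of scale $\eps$ is also a weight of every smaller scale. Let $k_\lambda$ be a standard mollifier on $\R$, and let $b^\lambda=b*k_\lambda$ be the convolution in the last variable. Put
\[
\kappa=\frac1{20p},\qquad\nu=\frac\kappa2 .
\]

\begin{prop}\label{prop:avg}
There are $C$ and $\lambda_0\in(0,1)$, independent of $\eps$ and $\mm$, with the following property. If $\rho$ is a weight for $u\in\mathcal U_K$ of scale $\eps$ and mass $\mm$, and if $\lambda\le\lambda_0$ and $\lambda^{1+\nu}\le\eps$, then
\begin{equation}\label{eq:avg}
\Big|\iE{\rho\,(b-b^\lambda)(u)}\Big|\le C\mm\lambda^\nu\qquad\text{for all }b\in\mathcal B_1 .
\end{equation}
\end{prop}

It is essential that $\lambda$ may be much larger than $\eps$, and that the bound is proportional to the mass rather than to $\sup\rho$.

\begin{proof}
Define $\tau$ by $\lambda=\tau^{(1+\kappa)/2}$. We choose $\lambda_0$ so that $\tau$ is as small as required below; in particular $\tau\le t_0/4$. Since $\tau^{1/2+\kappa}\le\lambda^{1+\nu}$, we may assume that
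\[
\eps=\tau^{1/2+\kappa},\qquad\text{and hence}\qquad\rho\le\tau^{-L}.
\]
In this proof we take $J_u=\A(x,\nabla u)$ and $f_u=U+\Div\vec F(u)$, so that $|f_u|\le C(1+a)$.

Fix a smooth even function $\Theta$, non-decreasing on $[0,\infty)$, equal to $r^2/2$ for $|r|\le1$ and constant for $|r|\ge2$. Put $\Theta_M(r)=M^2\Theta(r/M)$. Then
\[
\tfrac12(r^2\wedge M^2)\le\Theta_M\le CM^2,\qquad|\Theta_M'|\le CM,\qquad|\Theta_M''|\le C .
\]
By (W1) and Lemma \ref{lem:ito}(b), the products $\rho Z$ below may be integrated over $D$ without boundary terms.

\medskip
\noindent{\bf Step (i): a weighted gradient bound.} We show that
\begin{equation}\label{eq:cacc}
\iE{\rho a^p}\le C\mm\,\tau^{-1/2-3\kappa}.
\end{equation}
Let $R=\tau^{-\kappa}$ and $Z=\Theta_R(u)$. Lemma \ref{lem:ito} gives
\begin{gather*}
f_Z\le-c_0a^p+Ca^p\one_{\{|u|>R\}}+CR(1+a)+C(1+u^2),\\
|G_Z|\le CR(1+|u|),\qquad |H_Z|\le CR\gamma(1+|u|).
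\end{gather*}
Moreover, by (W3) and $p'\le2$,
\[
|J_Z\cdot\nabla\rho|+|J_\rho\cdot\nabla Z|\le CR\rho(a^{p-1}\alpha+a\bar\alpha)\le\tfrac{c_0}4\rho a^p+CR^2\rho\big(a^{p-2}\alpha^2+\bar\alpha^{p'}\big).
\]
The field $\rho Z$ is non-negative and starts from $0$, so $\iE{f_{\rho Z}}\ge0$. By \eqref{eq:product},
\[
\iE{\rho a^p}\le CR^2\iE{\rho+|f_\rho|+\rho a^{p-2}\alpha^2+\rho\bar\alpha^{p'}}+C\iE{\rho(a^p+u^2)\one_{\{|u|>R\}}} .
\]
The first term is at most $CR^2\mm/\eps$. By Lemma \ref{lem:mom}, the second is at most $C_Q\tau^{-L}R^{2-Q}$, which is bounded for large $Q$. This proves \eqref{eq:cacc}.

\medskip
\noindent{\bf Step (ii): Gaussian approximation.} Let $\Lambda(r)=\int_0^r\dd r'/\sigma(r')$. Then $\Lambda'$ lies between two positive constants, and $\Lambda''$ is bounded and Lipschitz. Let $s\ge t_0/2$, and take $I$, $y$, $e$ as in Lemma \ref{lem:y}. Put
\begin{gather*}
M=\tau^{1/2-\kappa},\qquad B(t)=\beta_1(t)-\beta_1(s),\qquad\varsigma=\inf\{t\ge s:|B(t)|\ge M/2\},\\
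\phi(t)=\Lambda(u(t))-\Lambda(y(t))-B(t\wedge\varsigma),\qquad\Gamma=1+|u|+|y| .
\end{gather*}
Since $\Lambda'\sigma=1$, the first component of $G_\phi$ is $\one_{\{t>\varsigma\}}$. The other components, and the jumps, are differences of the same expression at $u$ and at $y$. Hence
\begin{equation}\label{eq:phinoise}
|G_\phi|\le C|e|\Gamma+\one_{\{t>\varsigma\}},\qquad|H_\phi|\le C\gamma|e|\Gamma .
\end{equation}
With $\A_u=\A(x,\nabla u)$ and $\A_y=\A(x,\nabla y)$, we have
\begin{align*}
J_\phi&=\Lambda'(y)(\A_u-\A_y)+(\Lambda'(u)-\Lambda'(y))\A_u,\\
\nabla\phi&=\Lambda'(y)\nabla e+(\Lambda'(u)-\Lambda'(y))\nabla u,\\
|f_\phi|&\le\big|\Lambda''(u)\A_u\cdot\nabla u-\Lambda''(y)\A_y\cdot\nabla y\big|+C(a+\Gamma^2).
\end{align*}
Put $\ell=(|\nabla e|+Ma)\one_{\{|\phi|\le2M\}}$, so that $V(\ell)\le CV(|\nabla e|)+CM^2a^p$. On the set $\{|\phi|\le2M\}$ we have $|e|\le CM$. There A.2 and \eqref{eq:young}, with $\ell'=Ma$, give
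\begin{gather*}
|\nabla\phi|\le C\ell,\qquad|J_\phi|\le C(a+\ell)^{p-2}\ell,\qquad J_\phi\cdot\nabla\phi\ge cV(\ell)-CM^2a^p,\\
|f_\phi|\le C(a+\ell)^{p-1}\ell+C(a+\Gamma^2).
\end{gather*}
Again by \eqref{eq:young},
\[
M(a+\ell)^{p-1}\ell=MV(\ell)+(a+\ell)^{p-2}\ell\,Ma\le(M+\iota)V(\ell)+C_\iota M^2a^p .
\]

Now let $Z=\Theta_M(\phi)$. The derivatives of $\Theta_M$ vanish outside $[-2M,2M]$, and $\Theta_M''=1$ on $[-M,M]$. Also, $|\phi|>M$ implies $|e|>c_1M$ for some $c_1\in(0,1)$. For small $\iota$ and $\tau$ we obtain
\[
f_Z\le-cV(\ell)+C\Big(M^2a^p+M(a+\Gamma^2)+V(|\nabla e|)\one_{\{|e|>c_1M\}}+e^2\Gamma^2+\one_{\{t>\varsigma\}}\Big).
\]
The gradient terms in \eqref{eq:product} satisfy
\begin{align*}
|J_Z\cdot\nabla\rho|+|J_\rho\cdot\nabla Z|&\le CM\rho\big((a+\ell)^{p-2}\ell\alpha+\ell\bar\alpha\big)\\
&\le\iota\rho V(\ell)+C_\iota\rho\big(M^2a^{p-2}\alpha^2+M^p\alpha^p+M^{p'}\bar\alpha^{p'}\big).
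\end{align*}
By (W2) and \eqref{eq:phinoise}, the last two terms in \eqref{eq:product} are at most $CM\Gamma^2\rho$. Therefore $f_{\rho Z}\le C\mathcal M+C\tau^{-L}\mathcal R$, where
\begin{align*}
\mathcal M&=M^2|f_\rho|+\rho\big(M^2a^p+Ma+M\tau^{-2\kappa}+M^2a^{p-2}\alpha^2+M^p\alpha^p+M^{p'}\bar\alpha^{p'}\big),\\
\mathcal R&=\big(V(|\nabla e|)+\Gamma^4\big)\one_{\{|e|>c_1M\}}+\Gamma^2\one_{\{\Gamma>\tau^{-\kappa}\}}+\one_{\{t>\varsigma\}} .
\end{align*}
Note that $M/\sqrt\tau=\tau^{-\kappa}$. Lemmas \ref{lem:mom} and \ref{lem:y}, Chebyshev's inequality and the Gaussian tail bound give $\E\int_I\int_D\mathcal R\le C_k\tau^k$ for every $k$. Since $Z(s)=0$,
\begin{equation}\label{eq:window}
\E\int_D\rho(t)\,\Theta_M(\phi(t))\,\dd x\le C\,\E\int_I\int_D\mathcal M\,\dd x\,\dd t'+C\tau^2,\qquad t\in I .
\end{equation}
By (W3), \eqref{eq:cacc} and H\"older's inequality (for the term $\rho Ma$),
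\[
\iE{\mathcal M}\le C\mm\big(\tau^{1/2-5\kappa}+\tau^{1/4-5\kappa/2}+\tau^{1/2-(2p-1)\kappa}\big)\le C\mm\,\tau^{1/8}.
\]

For $t\in(t_0,T]$, let $s$ be the multiple of $\tau$ with $\tau\le t-s<2\tau$. Using the $y$ and $B$ that start at this $s$, set
\[
\hat u(t)=\Lambda^{-1}\big(\Lambda(y(t))+B(t)\big).
\]
Put $\hat u(t)=0$ for $t\le t_0$. We have $|u-\hat u|\le C|\phi|$ on $\{t\le\varsigma\}$, and $\PP(t>\varsigma)\le C_k\tau^k$. Integrate \eqref{eq:window} over $t$. Each time belongs to at most three of the intervals $I$, and each interval is used for a set of $t$ of length at most $\tau$. So $\iE{\rho(|u-\hat u|\wedge M)^2}\le C\mm\tau^{1+1/8}$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:gauss}
\iE{\rho\,(|u-\hat u|\wedge M)}\le C\mm\,\tau^{1/2+1/16}.
\end{equation}

\medskip
\noindent{\bf Step (iii): the weight varies slowly.} Put $\rho=0$ for negative times. We show that
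\begin{equation}\label{eq:slow}
\iE{|\rho-\rho(\cdot-2\tau)|}\le C\mm\,\tau^{1/(4p)}.
\end{equation}
Let $P=\tau^{-1/2-3\kappa}\ge1/\eps$. By H\"older's inequality, (W3) and \eqref{eq:cacc},
\begin{gather*}
\iE{\rho\alpha}\le\mm P^{1-1/p},\qquad\iE{\rho\bar\alpha}\le\mm P^{1/p},\\
\iE{\rho a^{p-2}\alpha}\le\iE{\rho a^{p-2}\alpha^2}^{1/2}\iE{\rho a^{p-2}}^{1/2}\le C\mm P^{1-1/p}.
\end{gather*}
Hence $\sqrt\tau\,\iE{|\nabla\rho|+|J_\rho|}\le C\mm\tau^{1/(4p)}$.

Extend $\rho$ and its coefficients by zero outside $D$. By (W1), its equation then holds in $\R^d$. Let $\tilde\rho$ be the spatial mollification of $\rho$ at scale $\sqrt\tau$, so that $\iE{|\rho-\tilde\rho|}\le C\mm\tau^{1/(4p)}$. For fixed $x$, $\tilde\rho(\cdot,x)$ is a bounded semimartingale. Its drift $\tilde f$ satisfies
\[
\tau\iE{|\tilde f|}\le C\sqrt\tau\,\iE{|J_\rho|}+\tau\iE{|f_\rho|}\le C\mm\tau^{1/(4p)} .
\]
By (W2), the predictable bracket of its martingale part has density at most $C\tilde\rho^2$. Let $\Delta(t,x)=\E\sup_{t-2\tau\le t'\le t}|\tilde\rho(t',x)-\tilde\rho(t-2\tau,x)|$. Lenglart's inequality gives
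\[
\Delta(t,x)\le\E\int_{t-2\tau}^t|\tilde f|\,\dd t'+C\sqrt\tau\big(\E\tilde\rho(t-2\tau,x)+\Delta(t,x)\big).
\]
For small $\tau$ the last term is absorbed. Integration over $D_T$ yields \eqref{eq:slow}.

\medskip
\noindent{\bf Step (iv): conclusion.} Let $\psi=b^{\lambda/2}-b^\lambda$. Then $|\psi|\le2$ and $|\partial_r\psi|\le C/\lambda$. Since $k_{\lambda/2}-k_\lambda$ has integral zero, $\psi$ has a primitive in $r$ that is bounded by $C\lambda$. As $\lambda\le M$,
\[
|\psi(u)-\psi(\hat u)|\le C\lambda^{-1}(|u-\hat u|\wedge M).
\]
So \eqref{eq:gauss} and \eqref{eq:slow} give
\[
\Big|\iE{\rho\,\psi(u)}-\iE{\rho(\cdot-2\tau)\,\psi(\hat u)}\Big|\le C\mm\big(\tau^{1/16-\kappa/2}+\tau^{1/(4p)}\big)\le C\mm\tau^{\kappa/2}.
\]
For fixed $t>t_0$ we have $t-2\tau<s$, so $B(t)$ is independent of $(\rho(t-2\tau),y(t))$. It has a Gaussian density $\mathfrak g$ of variance at least $\tau$. The conditional density of $\hat u(t,x)$ is $r\mapsto\Lambda'(r)\,\mathfrak g(\Lambda(r)-\Lambda(y(t,x)))$, and its derivative has $L^1(\R)$ norm at most $C\tau^{-1/2}$. Integrating by parts in $r$, we get
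\[
\Big|\iE{\rho(\cdot-2\tau)\,\psi(\hat u)}\Big|\le C\mm\lambda\tau^{-1/2}=C\mm\tau^{\kappa/2}.
\]
Since $\tau\le\lambda$, we have proved that $\big|\iE{\rho\,(b^{\lambda/2}-b^\lambda)(u)}\big|\le C\mm\lambda^\nu$.

This applies to $2^{-j}\lambda$ for every $j\ge0$. Summing over $j$ gives \eqref{eq:avg} for continuous $b$. Finally, $b\mapsto\iE{\rho\,(b-b^\lambda)(u)}$ is integration against a finite signed Borel measure on $D_T\times\R$. The estimate for continuous $b$ bounds its total variation, so \eqref{eq:avg} holds for all Borel $b$.
\end{proof}

\begin{cor}\label{cor:compact}
Let $b_n$ be uniformly bounded Borel functions with $b_n\ws0$.
\begin{itemize}
\item[(a)] For fixed $\eps$ and $\mm$, $\iE{\rho\,b_n(u)}\to0$ uniformly over $u\in\mathcal U_K$ and over the weights $\rho$ for $u$ of scale $\eps$ and mass $\mm$.
\item[(b)] $\iE{b_n(u)}\to0$ uniformly over $u\in\mathcal U_K$.
\end{itemize}
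\end{cor}

\begin{proof}
(a) By Proposition \ref{prop:avg} it suffices to treat, for fixed $\lambda$,
\[
\iE{\rho\,b_n^\lambda(u)}=\int_{D_T\times\R}b_n\,\mathfrak n\,\dd t\,\dd x\,\dd r,\qquad\mathfrak n(t,x,r):=\E\big[\rho(t,x)\,k_\lambda(u(t,x)-r)\big].
\]
It is enough to show that the functions $\mathfrak n$ form a relatively compact subset of $L^1(D_T\times\R)$.

By (W1), (W3) and \eqref{eq:energy}, the fields $\rho$, $\nabla\rho$, $J_\rho$, $f_\rho$ are uniformly bounded in $L^\infty$, $L^p$, $L^{p'}$, $L^1$ respectively. By \eqref{eq:product}, the gradient, flux and source of $\rho\,k_\lambda(u-r)$ are uniformly bounded in $L^1$. So, for fixed $r$, $\mathfrak n$ is bounded in $L^1(0,T;W^{1,1})$ and $\partial_t\mathfrak n$ is bounded in $L^1(0,T;W^{-1,1})$. By \cite[Corollary 4]{Simon} the family is relatively compact in $L^1(D_T)$. It is also uniformly Lipschitz in $r$, and its integral over $\{|r|>R\}$ is $O(R^{-2})$ by \eqref{eq:energy}. This gives the compactness.

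(b) Let $\chi\in C_c^\infty(D_T)$ with $0\le\chi\le1$. Then $\rho=\chi^p$ is a weight of scale $1$ for every $u\in\mathcal U_K$, with $t_0$ and $\mm$ independent of $u$. Indeed, take $J_\rho=0$, $\bar\alpha=0$, and $\alpha=p|\nabla\chi|/\chi$ on $\{\chi>0\}$. Apply (a), and let $\chi\to1$ a.e.
\end{proof}

\subsection{A strict comparison principle}
From now on we treat two cases together. \emph{Case} (B) is the setting of Theorem \ref{thm:main}. \emph{Case} (C) is the setting of Theorem \ref{thm:cont}, with its uniformly continuous law $b$.

\begin{prop}\label{prop:comp}
Let $t_0\in(0,T)$ and $\eps_0>0$. Let $u_n,v_n\in\mathcal U_K$ be defined on one basis, with the same initial datum and with controls $U_n,\widetilde U_n$. Suppose that
\begin{align*}
U_n-\widetilde U_n&\le0&&\text{for }t\le t_0,\\
U_n-\widetilde U_n&\le b_n(u_n)-\tilde b_n(v_n)-\eps_0+r_n&&\text{for }t>t_0,
\end{align*}
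where $b_n,\tilde b_n\in\mathcal B_K$ and $\iE{|r_n|}\to0$. Assume $b_n-\tilde b_n\ws0$ in Case {\rm(B)}, and $b_n=\tilde b_n=b$ in Case {\rm(C)}. Then $\E\|(u_n-v_n)^+(t)\|_{L^1}\to0$ for every $t\in[0,T]$.
\end{prop}

\begin{proof}
In Case (C), $|b(t,x,r)-b(t,x,r')|\le\eps_0+C|r-r'|$. So $U_n-\widetilde U_n\le C|u_n-v_n|+|r_n|$, and the claim follows from Lemma \ref{lem:L1} and Gronwall's lemma.

Consider Case (B). We drop the index $n$ from the solutions and put $w=u-v$. By Lemma \ref{lem:L1}, $w\le0$ on $[0,t_0]$. Since $T$ may be replaced by any $t>t_0$, it suffices to prove the claim at time $T$. Constants do not depend on $n$ or on the parameter $\delta\in(0,1)$ introduced below.

\medskip
\noindent{\bf Step (i): the energy inequality.} Put $\vartheta=\nu/7$, and fix an integer $q\ge p+1$ with $\vartheta(q-1)\ge d(p+1)$. Define
\[
\zeta(r)=\Big(\frac{r^+}{1+r^+}\Big)^q,\qquad\Upsilon(r)=\int_0^r\zeta(r')\,\dd r' .
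\]
The function $\zeta$ belongs to $C_b^2(\R)$. For $r>0$ and $s\in(0,1]$,
\begin{equation}\label{eq:zeta}
\begin{gathered}
0\le r\zeta'\le q\zeta,\qquad r|\zeta''|\le C\zeta',\qquad\zeta(sr)\ge s^q\zeta(r),\\
\Upsilon\le r\zeta,\qquad\zeta^{(q+1)/q}\le r\zeta\le C\Upsilon .
\end{gathered}
\end{equation}
Set
\begin{gather*}
X=\int_D\Upsilon(w)\,\dd x,\qquad Y=X+\delta^{q+1},\qquad S=\delta^{q+1}Y^{-2},\qquad\rho=S\zeta(w),\\
\mathcal D=(|\nabla u|+|\nabla v|)^{p-2}|\nabla w|^2,\qquad\fd=S\zeta'(w)\mathcal D,\qquad\mm_0=1+\iE{\rho} .
\end{gather*}
Expressions containing $\rho$, $\fd$ or derivatives of $\Upsilon$ are zero where $w\le0$. Note that $S\le\delta^{-q-1}$ and $\int_D\rho w\,\dd x\le CSX\le C$. As $\mathcal D\ge|\nabla w|^p$, Young's inequality gives
\begin{equation}\label{eq:Jw}
\tfrac{c_0}2\mathcal D-C|w|^{p'}\le J_w\cdot\nabla w\le C\big(\mathcal D+|w|^{p'}\big).
\end{equation}
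By Lemma \ref{lem:ito}, \eqref{eq:w} and \eqref{eq:zeta}, $X$ is a semimartingale with drift
\begin{equation}\label{eq:fX}
f_X=\int_D\big(\zeta(w)f_w-\zeta'(w)J_w\cdot\nabla w+O(w\zeta(w))\big)\,\dd x .
\end{equation}
The function $X\mapsto X/Y$ is concave on $[0,\infty)$, with derivative $S$. Its It\^o corrections are non-positive, and so
\begin{equation}\label{eq:basic}
\E\frac{X(T)}{Y(T)}+\frac{c_0}2\iE{\fd}\le\iE{\rho f_w}+C\iE{\rho\,(w+w^{p'-1})} .
\end{equation}
Since $f_w$ is bounded and $w^{p'-1}\le1+w$, it follows that
\begin{equation}\label{eq:diss}
\iE{\fd}\le C\mm_0 .
\end{equation}

\medskip
\noindent{\bf Step (ii): only values of $w$ near $\delta$ matter.} Put $\eps=\delta^{1+\vartheta}$. We claim that
\begin{gather}
\iE{\rho/w}\le C\mm_0/\eps,\qquad\iE{\fd\,w^{-k}}\le C\mm_0\,\eps^{-k}\quad(0\le k\le p-1),\label{eq:low}\\
\iE{\rho w}\le C\mm_0\,\delta^{1-2\vartheta}.\label{eq:high}
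\end{gather}
On $\{w\ge\eps\}$, \eqref{eq:low} follows from \eqref{eq:diss} and the definition of $\mm_0$. On $\{0<w<\eps\}$ we use $S\eps^{q-1}\le\delta^{\vartheta(q-1)-2}\le1$. It gives $\rho/w\le1$ and $\fd\,w^{-k}\le q\eps^{-k}\mathcal D$. Since $\iE{\mathcal D}\le C$, \eqref{eq:low} follows.

For \eqref{eq:high}, the set $\{w\le\delta^{1-2\vartheta}\}$ gives an admissible contribution. The set $\{w>1/\delta\}$ contributes at most $C\delta$, by Lemma \ref{lem:mom} with $Q=q+3$. At times when $X\ge\delta^{(1-\vartheta)(q+1)}$,
\[
\int_D\rho w\,\dd x\le CSX\le C\delta^{q+1}/X\le C\delta .
\]
At the other times, consider $\mathcal O=\{x:\delta^{1-2\vartheta}<w\le1/\delta\}$. Then
\[
|\mathcal O|\le X/\Upsilon(\delta^{1-2\vartheta})\le C\delta^{\vartheta(q+1)} .
\]
Let $\Phi(r)=\int_0^r(\zeta')^{1/p}$. For $r>0$ we have $\Phi(r)^p\ge c(r\wedge1)^{p-1}\zeta(r)$, so $w\zeta(w)\le C\delta^{-p}\Phi(w)^p$ on $\mathcal O$. H\"older's inequality and the embedding $W_0^{1,p}\subset L^{pd/(d-1)}$ (into $L^\infty$ if $d=1$) give
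\[
\int_{\mathcal O}\rho w\,\dd x\le C\delta^{-p}|\mathcal O|^{1/d}S\int_D|\nabla\Phi(w)|^p\,\dd x\le C\delta\int_D\fd\,\dd x .
\]
Together with \eqref{eq:diss}, this proves \eqref{eq:high}.

\medskip
\noindent{\bf Step (iii): $\rho$ is a weight.} We show that $\rho$ is a weight for both $u$ and $v$, of scale $\eps$ and mass $C\mm_0$, with $L$ independent of $\delta$ and $n$.

By Lemma \ref{lem:ito}, \eqref{eq:w}, \eqref{eq:zeta} and \eqref{eq:Jw}, the field $\zeta=\zeta(w)$ has flux $\zeta'(w)J_w$ and satisfies
\[
|G_\zeta|\le C\zeta,\qquad|H_\zeta|\le C\gamma\zeta,\qquad|f_\zeta|\le C\big(\zeta'(w)\mathcal D/w+\zeta/w+\zeta\big).
\]
Here we used $w^{p'-2}\le1+1/w$. Likewise $|G_X|\le CX$, $|H_X|\le C\gamma X$ and $X+H_X\ge cX$. By \eqref{eq:fX}, the process $S$ therefore satisfies
\[
|G_S|\le CS,\qquad|H_S|\le C\gamma S,\qquad|f_S|\le CS+\frac CY\int_D(\fd+\rho)\,\dd x .
\]
This gives (W2). We have $J_\rho=S\zeta'(w)J_w$ and $\zeta'(w)\le C|w|$, so (W1) holds if $L\ge q+1$.

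By \eqref{eq:zeta} and H\"older's inequality, $\int_D\zeta\,\dd x\le CX^{q/(q+1)}\le CY/\delta$. Hence \eqref{eq:product}, \eqref{eq:diss} and \eqref{eq:low} yield
\[
\iE{|f_\rho|}\le C\iE{\fd/w+\rho/w+\rho}+C\delta^{-1}\iE{\fd+\rho}\le C\mm_0/\eps .
\]
On $\{w>0\}$ put
\[
\alpha=\frac{\zeta'(w)}{\zeta(w)}|\nabla w|,\qquad\bar\alpha=1+\frac{\zeta'(w)}{\zeta(w)}|\nabla w|^{p-1},
\]
and let $a$ be either $|\nabla u|$ or $|\nabla v|$. Then $|\nabla\rho|=\rho\alpha$. The bound $|J_w|\le C(a^{p-2}|\nabla w|+|\nabla w|^{p-1}+|w|)$ gives $|J_\rho|\le C\rho(a^{p-2}\alpha+\bar\alpha)$. Finally,
\[
\rho a^{p-2}\alpha^2\le C\fd\,w^{-1},\qquad\rho\alpha^p\le C\fd\,w^{1-p},\qquad\rho\bar\alpha^{p'}\le C\rho+C\fd\,w^{1-p'} .
\]
So (W3) follows from \eqref{eq:low}.

\medskip
\noindent{\bf Step (iv): conclusion.} Take $\lambda=\delta^{1-3\vartheta}$. Since $(1-3\vartheta)(1+\nu)\ge1+\vartheta$, we have $\lambda^{1+\nu}\le\eps$. Write
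\[
b_n(u)-\tilde b_n(v)=(b_n-b_n^\lambda)(u)+\big(b_n^\lambda(u)-b_n^\lambda(v)\big)+(b_n^\lambda-b_n)(v)+(b_n-\tilde b_n)(v),
\]
multiply by $\rho$ and integrate. For small $\delta$, Proposition \ref{prop:avg} bounds the first and third terms by $C\mm_0\lambda^\nu\le C\mm_0\delta^\vartheta$. By \eqref{eq:high}, the second is at most $C\lambda^{-1}\iE{\rho w}\le C\mm_0\delta^\vartheta$. The last term of \eqref{eq:basic} obeys the same bound, by \eqref{eq:high} and H\"older's inequality. Thus
\[
\E\frac{X(T)}{Y(T)}+\eps_0\iE{\rho}\le C\delta^\vartheta\big(1+\iE{\rho}\big)+\iE{\rho\,(b_n-\tilde b_n)(v)}+\delta^{-q-1}\iE{|r_n|} .
\]
If $C\delta^\vartheta\le\eps_0$, the term $C\delta^\vartheta\iE{\rho}$ is absorbed on the left. For fixed $\delta$, the masses $C\mm_0$ are bounded in $n$, because $\rho\le\delta^{-q-1}$. So Corollary \ref{cor:compact}(a) applies, and
\[
\limsup_{n\to\infty}\E\frac{X(T)}{X(T)+1}\le C\delta^\vartheta .
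\]
The left side does not depend on $\delta$. Hence $X(T)\to0$ in probability. For every $\iota>0$ we have $r^+\le\iota+C_\iota\Upsilon(r)$, so $\|w^+(T)\|_{L^1}\to0$ in probability. By \eqref{eq:energy} the convergence holds in mean.
\end{proof}

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:cont}}
We begin with Lipschitz laws.

\begin{lem}\label{lem:lip}
Let $b$ be bounded, Borel, and Lipschitz in $r$ uniformly in $(t,x)$. Then \eqref{eq:main} has a unique solution on every basis. It is strong, and its law does not depend on the basis.
\end{lem}

\begin{proof}
Work in the filtration of the noise. Put $u^0=0$, and let $u^{j+1}$ be the solution with control $b(u^j)$. By Lemma \ref{lem:L1}, for $j\ge1$,
\[
\E\|u^{j+1}(t)-u^j(t)\|_{L^1}\le C\int_0^t\E\|u^j-u^{j-1}\|_{L^1}\,\dd s .
\]
So $u^j$ converges in $L^1(\Omega\times D_T)$ to some $\bar u$. By the same lemma, the solution with control $b(\bar u)$ equals $\bar u$ a.e. Lemma \ref{lem:L1} and Gronwall's lemma give path-wise uniqueness. Uniqueness in law follows from the Yamada--Watanabe theorem \cite{Kurtz}.
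\end{proof}

Now fix $b\in\mathcal B_K$, in Case (B) or (C). For every $K'$,
\begin{equation}\label{eq:varpi}
\varpi_n:=\sup_{u\in\mathcal U_{K'}}\iE{|b^{1/n}-b|(u)}\to0 .
\end{equation}
In Case (C), $b^{1/n}\to b$ uniformly. In Case (B), $|b^{1/n}-b|\to0$ a.e., and Corollary \ref{cor:compact}(b) applies. Below, $K'$ is large enough to cover all the solutions that appear.

We call $(u_n)$ an \emph{approximating sequence} if each $u_n$ has initial datum $u_0$ and a control $U_n$ with
\[
|U_n|\le K,\qquad\iE{|U_n-b_n(u_n)|}\to0 .
\]
Here $b_n\in\mathcal B_K$ and $b_n\ws b$ in Case (B), and $b_n=b$ in Case (C).

\begin{lem}\label{lem:squeeze}
Any two approximating sequences $(u_n)$, $(u_n')$ on the same basis satisfy $\E\|u_n(t)-u_n'(t)\|_{L^1}\to0$ for every $t\in[0,T]$.
\end{lem}

\begin{proof}
For $t_0\in(0,T)$, put $\theta(t)=t_0+\frac{2K}{\sigma_0}\one_{[0,t_0]}(t)$. Let $v_n^\pm$ solve \eqref{eq:main} with the Lipschitz laws $b^{1/n}\pm\theta\sigma$. We have $\theta\sigma\ge2K$ on $[0,t_0]$, and $\theta\sigma\ge t_0\sigma_0$ afterwards. By \eqref{eq:varpi}, Proposition \ref{prop:comp} applies with $\eps_0=t_0\sigma_0$ to each of the pairs
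\[
(u_n,v_n^+),\qquad(u_n',v_n^+),\qquad(v_n^-,u_n),\qquad(v_n^-,u_n').
\]
Write $\mathsf T=\arctan$. Pointwise,
\begin{align*}
|\mathsf Tu_n-\mathsf Tu_n'|\le\mathsf Tv_n^+-\mathsf Tv_n^-&+(u_n-v_n^+)^++(u_n'-v_n^+)^+\\
&+(v_n^--u_n)^++(v_n^--u_n')^+ .
\end{align*}
At time $t$, the last four terms tend to $0$ in $L^1(\Omega\times D)$.

Let $\mathbb Q^\pm$ have density $\mathcal Z^\pm=\exp\big(\mp\int_0^T\theta\,\dd\beta_1-\frac12\|\theta\|^2\big)$ with respect to $\PP$, where $\|\theta\|$ is the norm in $L^2(0,T)$. Under $\mathbb Q^\pm$, the process $\beta_1\pm\int_0^\cdot\theta\,\dd s$, together with $(\beta_n)_{n\ge2}$ and $N$, is again an admissible noise. With this noise, $v_n^\pm$ solves \eqref{eq:main} for the law $b^{1/n}$. By Lemma \ref{lem:lip}, the law of $v_n^+$ under $\mathbb Q^+$ equals the law of $v_n^-$ under $\mathbb Q^-$. Therefore
\[
\E\int_D\big(\mathsf Tv_n^+(t)-\mathsf Tv_n^-(t)\big)\,\dd x\le\frac{\pi|D|}2\sum_\pm\E|\mathcal Z^\pm-1|\le\pi|D|\big(e^{\|\theta\|^2}-1\big)^{1/2}.
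\]
Let $n\to\infty$ and then $t_0\to0$, so that $\|\theta\|\to0$. This gives $\mathsf Tu_n(t)-\mathsf Tu_n'(t)\to0$ in $L^1(\Omega\times D)$. Both sequences are bounded in $L^2(\Omega\times D)$, and the claim follows.
\end{proof}

\noindent{\bf Existence.} Work in the filtration of the noise, and let $u_n$ solve \eqref{eq:main} with the law $b^{1/n}$. By \eqref{eq:varpi}, every subsequence of $(u_n)$ is an approximating sequence. By Lemma \ref{lem:squeeze} and dominated convergence, $(u_n)$ is Cauchy in $L^1(\Omega\times D_T)$. Put $U_n=b^{1/n}(u_n)$. Then
\begin{equation}\label{eq:Un}
\iE{|U_n-b^{1/j}(u_n)|}\le\varpi_n+\varpi_j .
\end{equation}
Each $b^{1/j}$ is Lipschitz, so $(U_n)$ is Cauchy in $L^1(\Omega\times D_T)$ as well. Its limit $U$ is predictable and $|U|\le K$. Let $u$ be the solution with control $U$. Lemma \ref{lem:L1} shows that $u_n\to u$. Letting $n\to\infty$ in \eqref{eq:Un} gives $\iE{|U-b^{1/j}(u)|}\le\varpi_j$. Since $u\in\mathcal U_{K'}$, it follows that $\iE{|U-b(u)|}\le2\varpi_j$ for every $j$. Thus $U=b(u)$, and $u$ is a strong solution of \eqref{eq:main}.

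\medskip
\noindent{\bf Uniqueness.} If $u$ and $u'$ solve \eqref{eq:main} on the same basis, the constant sequences $(u)$ and $(u')$ are approximating sequences. By Lemma \ref{lem:squeeze} and right continuity, $u$ and $u'$ are indistinguishable. This completes the proof of both theorems. \qed

\subsection{Proof of Theorem \ref{thm:stab}}
By Lemma \ref{lem:mom} with $Q=3$, it suffices to prove convergence in $L^1(\Omega\times D)$. For (i), apply Lemma \ref{lem:squeeze} to $(u^{b_n,u_0})$ and the constant sequence $(u^{b,u_0})$.

For (ii), let $u_n=u^{b,u_0^n}$, and let $u_n'$ be the solution with initial datum $u_0$ and control $b(u_n)$. Lemma \ref{lem:L1} gives $\E\|u_n(t)-u_n'(t)\|_{L^1}\le\|u_0^n-u_0\|_{L^1}$. Hence, for every $j$,
\[
\iE{|b(u_n)-b(u_n')|}\le2\varpi_j+Cj\|u_0^n-u_0\|_{L^1}.
\]
So $(u_n')$ is an approximating sequence, and Lemma \ref{lem:squeeze} gives $u_n'(t)\to u^{b,u_0}(t)$. \qed

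\section{Existence of optimal feedback: proof of Theorem \ref{thm:control}}\label{sec:control}

\noindent{\bf Step (a):} By \eqref{eq:energy}, $\mathcal J$ is bounded. Let $(b_n)$ be a minimizing sequence. Along a subsequence, $b_n\ws b$. Since $\mathbb U$ is a closed interval, $b$ has a Borel representative with values in $\mathbb U$. Put $u_n=u^{b_n,u_0}$ and $u=u^{b,u_0}$. By Theorem \ref{thm:stab}(i) and dominated convergence, $u_n(T)\to u(T)$ in $L^2(\Omega\times D)$ and $u_n\to u$ in $L^2(\Omega\times D_T)$. So the tracking term and the terminal term converge.

\medskip
\noindent{\bf Step (b):} For the control cost we use
\[
\iE{b_n^2(u_n)}\ge\iE{b^2(u_n)}+2\iE{\big(b\,(b_n-b)\big)(u_n)} .
\]
Since $b\,(b_n-b)\ws0$, the last term tends to $0$ by Corollary \ref{cor:compact}(b). By \eqref{eq:varpi}, for every $j$,
\[
\iE{|b(u_n)-b(u)|}\le2\varpi_j+Cj\iE{|u_n-u|} .
\]
Hence $\iE{b^2(u_n)}\to\iE{b^2(u)}$. It follows that $\mathcal J(b)\le\liminf\mathcal J(b_n)$, so $b$ is optimal.

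\medskip
\noindent{\bf Step (c):} The laws $b^{1/n}$ take values in $\mathbb U$ and are Lipschitz in $r$. In the existence proof we saw that their controls converge to $b(u)$ in $L^1(\Omega\times D_T)$. Being bounded, they converge in $L^2(\Omega\times D_T)$. Their states converge as in Step (a). Therefore $\mathcal J(b^{1/n})\to\mathcal J(b)$, which proves the second assertion. \qed

\begin{thebibliography}{99}

\bibitem{ABOS} D. Addona, D. Bignamini, C. Orrieri and L. Scarpa. Pathwise uniqueness by noise for singular stochastic PDEs. arXiv:2512.17736.

\bibitem{ABGS} L. Anzeletti, O. Butkovsky, M. Gerencs\'er and A. Shaposhnikov. Uniqueness for stochastic differential equations in Hilbert spaces with irregular drift. arXiv:2512.25003.

\bibitem{BW} F. Bechtold and J. Wichmann. A pathwise regularization by noise phenomenon for the evolutionary $p$-Laplace equation. arXiv:2209.13448.

\bibitem{BLZ} Z. Brze\'zniak, W. Liu and J. Zhu. Strong solutions for SPDE with locally monotone coefficients driven by L\'evy noise. {\em Nonlinear Anal. Real World Appl.} 17 (2014).

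\bibitem{BM} O. Butkovsky and L. Mytnik. Weak uniqueness for singular stochastic equations. arXiv:2405.13780.

\bibitem{BS} O. Butkovsky and M. Scheutzow. Couplings via comparison principle and exponential ergodicity of SPDEs in the hypoelliptic setting. {\em Comm. Math. Phys.} 379 (2020).

\bibitem{CH} R. Catellier and F. A. Harang. Pathwise regularization of the stochastic heat equation with multiplicative noise through irregular perturbation. {\em Ann. Inst. Henri Poincar\'e Probab. Stat.} 59 (2023).

\bibitem{CDF} E. A. Coayla-Teran, P. M. Dias de Magalh\~aes and J. Ferreira. Existence of optimal controls for SPDE with locally monotone coefficients. arXiv:1704.04077.

\bibitem{DFPR} G. Da Prato, F. Flandoli, E. Priola and M. R\"ockner. Strong uniqueness for stochastic evolution equations in Hilbert spaces perturbed by a bounded measurable drift. {\em Ann. Probab.} 41 (2013).

\bibitem{DR} A. Debussche and M. Romito. Existence of densities for the 3D Navier--Stokes equations driven by Gaussian noise. {\em Probab. Theory Related Fields} 158 (2014).

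\bibitem{DD} G. D\'iaz and J. I. D\'iaz. On a stochastic parabolic PDE arising in climatology. {\em RACSAM} 96 (2002).

\bibitem{FP} N. Fournier and J. Printems. Absolute continuity for some one-dimensional processes. {\em Bernoulli} 16 (2010).

\bibitem{Gy} I. Gy\"ongy. On stochastic equations with respect to semimartingales III. {\em Stochastics} 7 (1982).

\bibitem{GK} I. Gy\"ongy and N. V. Krylov. On stochastic equations with respect to semimartingales II. It\^o formula in Banach spaces. {\em Stochastics} 6 (1982).

\bibitem{GP} I. Gy\"ongy and \'E. Pardoux. On the regularization effect of space-time white noise on quasi-linear parabolic partial differential equations. {\em Probab. Theory Related Fields} 97 (1993).

\bibitem{KM} Kavin R and A. K. Majee. Nonlinear SPDE driven by L\'evy noise: Well-posedness, optimal control and invariant measure. arXiv preprint, June 2023.

\bibitem{Kr} S. N. Kruzhkov. Results concerning the nature of the continuity of solutions of parabolic equations and some of their applications. {\em Math. Notes} 6 (1969).

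\bibitem{Kurtz} T. G. Kurtz. Weak and strong solutions of general stochastic models. {\em Electron. Commun. Probab.} 19 (2014).

\bibitem{Majee} A. K. Majee. Stochastic optimal control of a evolutionary $p$-Laplace equation with multiplicative L\'evy noise. {\em ESAIM Control Optim. Calc. Var.} 26 (2020).

\bibitem{Simon} J. Simon. Compact sets in the space $L^p(0,T;B)$. {\em Ann. Mat. Pura Appl.} 146 (1987).

\bibitem{VZ1} G. Vallet and A. Zimmermann. Well-posedness for a pseudomonotone evolution problem with multiplicative noise. {\em J. Evol. Equ.} 19 (2019).

\bibitem{VZ2} G. Vallet and A. Zimmermann. Well-posedness for nonlinear SPDEs with strongly continuous perturbation. {\em Proc. Roy. Soc. Edinburgh Sect. A} 151 (2021).

\bibitem{Ve} A. Yu. Veretennikov. On strong solutions and explicit formulas for solutions of stochastic integral equations. {\em Mat. Sb.} 111 (1980).

\bibitem{Zv} A. K. Zvonkin. A transformation of the phase space of a diffusion process that removes the drift. {\em Mat. Sb.} 93 (1974).

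\end{thebibliography}

\end{document}
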